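# Chernoff's method is complete, up to polynomial factors, for events of small width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an event of probability at most $p$, determined by $n$ independent, finitely valued random variables. Say that $H$ has width at most $W$ if, for every set of coordinates, the assignments to those coordinates fall into $W$ chains, along each of which the set of completions lying in $H$ increases. We prove that $H$ is fractionally covered by $(2W\log(e/p))^{O(1)}$ tail events for sums, each with Chernoff estimate at most $21W^2\log^2(e/p)\,p$. Neither bound depends on $n$ or on the distributions. It follows that the standard extensions of Chernoff bounds to dependent variables hold, up to a polynomial factor of the same kind, for the exact probability of every such event. For symmetric events, the same is true of the extension to heterogeneous variables. The events covered include point events for sums in finite abelian groups and arbitrary events for bounded integer vector sums.

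AMS classifications: 60F10, 60E15, 68Q87.

Key words: Chernoff bounds, dependent random variables, limited independence, branching programs.

## Summary

A probability is often easy to compute in an idealized model, while the model of interest is dependent or heterogeneous. Three questions then arise.

1) **Instance**: The variables are independent, but the event is not the tail of a sum. It might say that a vector sum lands in a nonconvex set, or that a sum modulo $q$ takes a given value.

**Question**: Can Chernoff's method still certify the true probability of the event?

2) **Instance**: The variables fall into $k$ internally independent classes, or have limited independence, or are negatively dependent.

**Question**: By how much can the probability of the event exceed its value under full independence?

3) **Instance**: The event is symmetric, and the variables have different distributions.

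**Question**: Can they be replaced by independent copies of their average distribution?

We answer these questions for finitely valued variables. Let $X=(X_1,\ldots,X_n)$ have independent coordinates, let $Pr\{X\in H\}\le p$, and put $\Lambda=\log(e/p)$. Suppose $H$ has width at most $W$. Sharper bounds hold under the stronger assumption that $H$ has at most $M$ *states*. Both parameters are defined in Section 1.1. An event determined by a sum in a finite abelian group $\Gamma$, for example, has at most $|\Gamma|$ states. The letter $C$ denotes absolute constants.

1) There is a random choice of positive functions $f_i$, with $\mathrm E[f_i(X_i)]=1$ for each choice, such that for **every** $z\in H$,

$$Pr\Big\{\prod_i f_i(z_i)\ge \frac{1}{21W^2\Lambda^2p}\Big\}\ge (2W\Lambda)^{-C}.$$

This is the main result, Theorem 2. It characterizes, up to polynomial factors, the bounds that Chernoff's method can prove (Corollary 1).

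2) Let $Z$ have the same marginals as $X$.

2.1) If the $Z_i$ fall into $k$ internally independent classes, or more generally satisfy a Hölder inequality with exponent $k$, then $Pr\{Z\in H\}\le(2W\Lambda)^Cp^{1/k}$. With $M$ states the bound is $M^4p^{1/k}$.

2.2) If the $Z_i$ are $\lceil C\Lambda\rceil$-wise independent, then $Pr\{Z\in H\}\le(2W\Lambda)^Cp$.

2.3) If the $Z_i$ are negatively upper orthant dependent, and $H$ is increasing with $M$ states, then $Pr\{Z\in H\}\le M^4p$.

3) If $H$ is symmetric, then 2.1 remains true with the $X_i$ identically distributed according to the average of the laws of the $Z_i$, and with $M^6$ in place of $M^4$. In particular, for independent $Z_i$ in a finite abelian group $\Gamma$,

$$Pr\{Z_1+\cdots+Z_n=\gamma\}\le|\Gamma|^6\,Pr\{X_1+\cdots+X_n=\gamma\}\quad\text{for all }\gamma\in\Gamma .$$

Some power of $W$ and some power of $\Lambda$ are both unavoidable in 3. We do not determine the best exponents.

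## 1.0 Background

Chernoff's method bounds an indicator by a product of functions of single variables. Expectations of products behave well under many forms of dependence, which makes the method easy to transport. Siegel [Si-95] showed that a sum of $k$ arbitrarily dependent variables obeys the $k$-th root of the Chernoff estimate for independent copies. Related bounds hold for dependency graphs [Ja-04], read-$k$ families [GLSS-15], negatively correlated variables [PS-97] and limited independence [SSS-95]. See [SSV-26] for recent refinements.

These results concern the tail of one real sum, and what they transport is an estimate. Siegel gave an example in which the $k$-th root inequality fails when the estimate is replaced by the exact probability. This leaves open how much of the true behavior of the independent model survives, and for which events.

Several lines of work bear on that question. The method of types [Cs-98] handles all symmetric events for identically distributed variables, at the cost of a factor $(n+1)^a$, where $a$ is the size of the alphabet. Hahn and Klass [HK-97], and Hitczenko and Montgomery-Smith [HM-01], compare the tails of real sums with truncated exponential bounds. The theory of nonlinear large deviations [CD-16], [El-18], [Au-19] approximates Gibbs measures by product measures or their mixtures when the gradients of the Hamiltonian have low complexity. We need a statement about hard constraints, and it must apply to every point of the event. A dependent vector can put all its mass on points that are negligible under independence.

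For heterogeneous variables, Hoeffding [Ho-56] compared Bernoulli sums with the binomial distribution. Montgomery-Smith and Pruss [MP-01] compared the norm tails of general independent sums with those for the averaged law, at the cost of a constant factor in the threshold. Kontorovich [Ko-26] studies the same averaging in total variation. These comparisons do not give relative bounds for point probabilities.

Our proof borrows several ideas. Rounding a nested family of sections comes from the monotone branching programs of Meka and Zuckerman [MZ-13]. Revealing coordinates in random order is familiar from correlation rounding [RT-12]. We also use chaining and the Rademacher–Menshov decomposition. The central step is to convert a martingale, which revises its bet after each coordinate, into a product that needs to know only two intermediate states.

## 1.1 Formal definitions and preliminary inequalities

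The variables $X_i$ are independent and take values in finite sets $\Omega_i$. No bound on probabilities below depends on the sizes of these sets, and values of probability zero are allowed. For $A\subset[n]$, write $\Omega_A=\prod_{i\in A}\Omega_i$ and $X_A=(X_i)_{i\in A}$. Fix $H\subset\Omega_{[n]}$ and $p\in(0,1]$ with $Pr\{X\in H\}\le p$. Put

$$L=\log(1/p),\qquad \Lambda=1+L .$$

**Definition.** A *test* is a function $F(x)=\prod_if_i(x_i)$, where $f_i>0$ and $\mathrm E[f_i(X_i)]=1$ for all $i$.

The event $\{F\ge e^u\}$ is a tail event for the sum $\sum_i\log f_i(X_i)$. Its Chernoff estimate is at most $e^{-u}$, as one sees by setting the exponential parameter to 1.

**Definition.** For $x,x'\in\Omega_A$, write $x\preceq x'$ if $(x,y)\in H$ implies $(x',y)\in H$ for all $y\in\Omega_{A^c}$. A *chain* is a set in which any two elements are comparable. A *state* is an equivalence class of this preorder. The event $H$ has *width at most* $W$ if every $\Omega_A$ can be partitioned into at most $W$ chains. It has *at most $M$ states* if every $\Omega_A$ has at most $M$ states.

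The width is at most the number of states. The following examples are checked by comparing partial sums, or states of the automaton.

a) The event $\sum a_i(x_i)\ge t$ has width 1, for any real functions $a_i$.

b) If the $b_i$ take values in a finite abelian group $\Gamma$, any event determined by $\sum b_i(x_i)$ has at most $|\Gamma|$ states.

c) If the $b_i$ take values in $\{-\Delta,\ldots,\Delta\}^d$, any event determined by $\sum b_i(x_i)$ has at most $(2n\Delta+1)^d$ states.

d) The intersection of an event of type a) with an event having $M$ states has width at most $M$.

e) A symmetric event recognized by a deterministic automaton with $M$ states has at most $M$ states.

A *density* on $\Omega_R$ is a function $\pi\ge0$ with $\mathrm E[\pi(X_R)]=1$. Its *marginals* are $\pi_j(y)=\mathrm E[\pi(X_{R\setminus j},y)]$, for $j\in R$.

**Lemma A** (superadditivity of relative entropy). If a density satisfies $\pi\le K$, then

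$$\sum_{j\in R}\mathrm E\Big[\Big(\sqrt{\pi_j(X_j)}-1\Big)^2\Big]\le\log K.$$

**Proof:** Since $(\sqrt u-1)^2\le u\log u-u+1$, the sum is at most $\sum_j\mathrm E[\pi_j\log\pi_j]=\mathrm E[\pi\log\prod_j\pi_j]$. The product $\prod_j\pi_j$ is a density, so Jensen's inequality bounds this by $\mathrm E[\pi\log\pi]\le\log K$. ∎

For $x\in\Omega_A$, define

$$T_A(x)=Pr\{X_A\succeq x\},\qquad w_A(x)=\min\big(1/T_A(x),\,1/p\big)\in[1,1/p].$$

**Lemma 1.**

1) If $P$ and $R$ are disjoint and $s\preceq s'$ in $\Omega_P$, then $w_{P\cup R}(s,y)\le w_{P\cup R}(s',y)$ for all $y\in\Omega_R$.

2) If $z\in H$, then $w_A(z_A)\,w_{A^c}(z_{A^c})\ge1/p$.

3) $\mathrm E[w_A(X_A)]$ is at most $W\Lambda$ if $H$ has width at most $W$. It is at most $M$ if $H$ has at most $M$ states.

**Proof:** 1) The definition gives $(s,y)\preceq(s',y)$, and $T_{P\cup R}$ is nonincreasing.

2) If $x\succeq z_A$ and $y\succeq z_{A^c}$, then $(x,z_{A^c})\in H$, and hence $(x,y)\in H$. Thus $T_A(z_A)T_{A^c}(z_{A^c})\le p$. This proves the claim unless one weight equals $1/p$, in which case it suffices that the other is at least 1.

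3) In a given chain, the elements with $T_A\le u$ all lie above the lowest one among them, so their total probability is at most $u$. Hence $Pr\{T_A(X_A)\le u\}\le Wu$, and

$$\mathrm E[w_A(X_A)]\le1+\int_1^{1/p}\frac Wv\,dv\le W\Lambda.$$

For the second claim, the probability of a state is at most the value of $T_A$ on it. So each state contributes at most 1 to the expectation. ∎

Section 2 constructs the basic tests and treats events with few states. Section 3 proves the main theorem (question 1). Sections 4 and 5 treat dependence (question 2) and heterogeneity (question 3). Section 6 gives applications, and Section 7 concludes. Three technical lemmas are proved in the Appendix.

## 2. Tests from a random order

By adding a constant coordinate if necessary, we assume that $n=2h$. Let $P$ and $R$ be disjoint with $|P|+|R|=h$. For $s\in\Omega_P$, put

$$G_R(s)=\mathrm E[w_{P\cup R}(s,X_R)],\qquad \pi^{R,s}(y)=\frac{w_{P\cup R}(s,y)}{G_R(s)} .$$

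Then $\pi^{R,s}$ is a density on $\Omega_R$ with values in $[p,1/p]$. Denote its marginals by $f^{R,s}_j$. They are positive, have mean 1, and depend on $s$ only through its state.

**Definition.** Let $1\le r\le h$ and $m=m_r=\lceil h/r\rceil$. A *frame of order $r$* is constructed as follows. List $[n]$ in uniformly random order, with first half $A$ and second half $B$. Let $P$ be the first $h-r$ entries of $A$. Cut $B$ into consecutive blocks $Q_1,\ldots,Q_m$ of size $r$, the last possibly shorter. Put $R_l=Q_l$ for $l<m$, and let $R_m$ be the last $r$ entries of $B$. The *mirror frame* is obtained by exchanging $A$ and $B$. Its data carry primes.

A frame and a point $s\in\Omega_P$ supply one function for each coordinate of $B$, namely $f_j^{R_l,s}$ for $j\in Q_l$. The mirror frame and a point $s'\in\Omega_{P'}$ do the same for $A$. Together these functions form a test. For a fixed $z$, the choice $s=z_P$, $s'=z_{P'}$ gives this test the value $e^{Y+Y'}$ at $z$, where

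$$Y=\sum_{l=1}^m\sum_{j\in Q_l}\log f_j^{R_l,z_P}(z_j).$$

The variables $Y$ and $Y'$ have the same distribution.

**Lemma 2.** Suppose $\mathrm E[w_A(X_A)]\le K$ for all $A$. Let $z\in H$, and let $r$ be uniform on $\{1,\ldots,h\}$. Then

$$\mathrm E[Y]\ge L/2-\log K .$$

**Proof:** Let $a_r$ be the average of $\log f_j^{R,z_P}(z_j)$ over all triples $(P,R,j)$ with $P,R$ disjoint, $|P|=h-r$, $|R|=r$ and $j\in R$. In a frame of order $r$, each of the $h$ positions in $B$ yields a uniformly distributed triple of this kind. Therefore $\mathrm E[Y\mid r]=ha_r$, and $\mathrm E[Y]=\sum_ra_r$.

Now let $j_1,\ldots,j_h$ be the entries of $A$, and put $P_i=\{j_1,\ldots,j_i\}$ and $N_i=G_{A\setminus P_i}(z_{P_i})$. By definition,

$$\frac{N_{i+1}}{N_i}=f_{j_{i+1}}^{A\setminus P_i,\,z_{P_i}}(z_{j_{i+1}}).$$

The triple $(P_i,A\setminus P_i,j_{i+1})$ is again uniform, with $r=h-i$. Taking logarithms and summing gives $\sum_ra_r=\mathrm E[\log N_h-\log N_0]$. Here $N_0\le K$ and $N_h=w_A(z_A)$. Since $A$ and $A^c$ have the same distribution, Lemma 1.2 gives $\mathrm E[\log N_h]\ge L/2$. ∎

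**Theorem 1.** Let $H$ have at most $M$ states. There is a random test $F$ such that, for every $z\in H$ and $0<\theta\le1$,

$$\mathrm E[F(z)^\theta]\ge M^{-2-2\theta}p^{-\theta}.$$

If the $\Omega_i$ are linearly ordered and $H$ is increasing, all factors of $F$ are nondecreasing.

**Proof:** Choose $r$ uniformly, and choose a frame of order $r$. Pick a state of $\Omega_P$ and a state of $\Omega_{P'}$, independently and uniformly, and let $F$ be the resulting test. Given the frame, these are the states of $z_P$ and $z_{P'}$ with probability at least $M^{-2}$. By Jensen's inequality and Lemma 2,

$$\mathrm E[F(z)^\theta]\ge M^{-2}\,\mathrm E[e^{\theta(Y+Y')}]\ge M^{-2}(pM^2)^{-\theta}.$$

If $H$ is increasing, then $y\le y'$ implies $y\preceq y'$ in each $\Omega_j$. The last assertion follows from Lemma 1.1. ∎

## 3.0 Events of small width

An event of small width may have arbitrarily many states. Also, the expectation in Theorem 1 could come from very rare tests with very large values. The main theorem removes both difficulties.

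**Theorem 2.** Let $H$ have width at most $W$. There is a random test $F$ such that, for every $z\in H$,

$$Pr\Big\{F(z)\ge\frac1{21W^2\Lambda^2p}\Big\}\ge(2W\Lambda)^{-C},$$

where $C$ is an absolute constant.

The proof rounds the states along each chain. The rounding errors are controlled by certain linear statistics of $z$. If those statistics are large, a different test detects $z$.

Throughout, $D=C_0W\Lambda$, where $C_0$ is a sufficiently large absolute constant. Any fixed positive power of $D$ therefore absorbs the other absolute constants that occur.

## 3.1 A Gaussian test

**Definition.** A *probe* is a family $\chi=(\chi_j)_{j\le n}$ of functions $\chi_j:\Omega_j\to[-1,1]$ with $\mathrm E[\chi_j(X_j)]=0$ and $\sum_j\mathrm E[\chi_j(X_j)^2]\le1$. Write $\chi(z)=\sum_j\chi_j(z_j)$.

**Lemma 3.** Let $\chi$ be a random probe. There is a random test $F$ such that $Pr\{F(z)\ge1/p\}\ge1/10$ for every $z$ with $\mathrm E[\chi(z)^2]\ge D^2$.

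**Proof:** Let $(\xi_j(y))$ be a centered Gaussian vector with covariances $\mathrm E[\chi_j(y)\chi_i(y')]$. Put

$$f_j=\frac{e^{\xi_j}}{\mathrm E_X[e^{\xi_j(X_j)}]},\qquad N=\sum_j\log \mathrm E_X[e^{\xi_j(X_j)}].$$

Then $\log F(z)=\sum_j\xi_j(z_j)-N$.

The Gaussian variable $\mathrm E_X[\xi_j(X_j)]$ has variance zero, so $N\ge0$ almost surely, by Jensen's inequality. Let $v_j(y)=\mathrm E[\chi_j(y)^2]\le1$. Since $\log u\le u-1$,

$$\mathrm E[N]\le\sum_j\mathrm E_X[e^{v_j(X_j)/2}-1]\le\sum_j\mathrm E_X[v_j(X_j)]\le1 .$$

Thus $Pr\{N>20\}\le0.05$. The sum $\sum_j\xi_j(z_j)$ is a centered Gaussian with standard deviation at least $D\ge L+20$. It exceeds $L+20$ with probability at least $0.15$. ∎

## 3.2 Rounding the states

Fix a frame of order $r$. Partition $\Omega_P$ into at most $W$ chains, and order each chain linearly, consistently with $\preceq$. By Lemma 1.1, the function $\log G_{R_l}$ is nondecreasing along each chain. Its values lie in $[0,L]$.

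For a block $l$ and an integer $i\ge0$, a *cell of level $i$* is a maximal subset of a chain on which $\lfloor2^i\log G_{R_l}\rfloor$ is constant. There are at most $2^iW\Lambda$ such cells. Let $s(l,i)$ be the last element of the cell containing $s$.

Let $i_0$ be the least integer with $2^{i_0}\ge D^{10}m^{1/2}$. The *rounded family* of $s$ consists of the functions $f_j^{R_l,s(l,i_0)}$, for $j\in Q_l$ and $l\le m$. Let $\hat Y$ be defined as $Y$ was, but with the rounded family of $z_P$.

In the next two lemmas $r$ is fixed. Expectations involving $Y$ and $\hat Y$ are over the frame. The distributions of the probes do not depend on $z$.

**Lemma 4.** There is a random probe $\chi$ such that, for every $z$, with $\kappa_r=\mathrm E[\chi(z)^2]^{1/2}$,

$$\mathrm E[Y-\hat Y]\le D^{-2}m^{0.8}(1+\kappa_r).$$

**Proof:** See Appendix 1.1. ∎

**Lemma 5.** A frame has at most $D^{11}m^{3/2}$ distinct rounded families. Moreover, there is a random probe $\chi$ such that, for every $z$, with $\nu_r=\mathrm E[\chi(z)^2]^{1/2}$,

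$$\mathrm E[(\hat Y_+)^2]\le D^{14}m^{1.6}\nu_r^2 .$$

Here $\hat Y_+=\max(\hat Y,0)$.

**Proof:** See Appendix 1.2. ∎

Both lemmas bound a first moment by a power of $m$ smaller than 1. This is what eliminates $n$, because $m_r\le 2h/r$ gives

$$\frac1h\sum_{r=1}^hm_r^{0.9}\le20. \tag{1}$$

## 3.3 Proof of Theorem 2

Put $v=L-2\log(W\Lambda)-3$. Since $e^3<21$, it suffices to obtain $\log F(z)\ge v$ with probability at least $D^{-400}$. If $v\le0$, take $F=1$. So assume $v>0$.

Let $(\lambda_r)$ be the probability distribution proportional to $m_r^{0.9}$. The random test is one of the following three, each used with probability $1/3$.

1) The test of Lemma 3, for the mixture of the random probes of Lemma 4 with weights $\lambda_r$.

2) The same, for the random probes of Lemma 5.

3) Choose $r$ uniformly and a frame of order $r$. Combine a uniformly chosen rounded family of the frame with an independent, uniformly chosen rounded family of the mirror frame.

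Fix $z\in H$. If $\sum\lambda_r\kappa_r^2\ge D^2$ or $\sum\lambda_r\nu_r^2\ge D^2$, then one of the first two tests gives success probability at least $1/30$. Suppose that both sums are less than $D^2$.

Let $r$ be uniform, and put $V=\hat Y+\hat Y'$. Lemma 4, (1) and the Cauchy–Schwarz inequality give $\mathrm E[Y-\hat Y]\le20D^{-2}(1+D)\le1$. Hence Lemma 2, with $K=W\Lambda$, gives

$$\mathrm E[V]\ge v+1. \tag{2}$$

By Lemma 5,

$$\mathrm E[(\hat Y_+)^{9/8}\mid r]\le(D^7m_r^{0.8}\nu_r)^{9/8}\le D^8m_r^{0.9}(1+\nu_r^2).$$

Averaging over $r$ with (1), we obtain $\mathrm E[(V_+)^{9/8}]\le80D^8(1+D^2)\le D^{11}$. Now (2) and Hölder's inequality give

$$1\le\mathrm E[V_+1_{\{V\ge v\}}]\le D^{88/9}\,Pr\{V\ge v\}^{1/9}.$$

So $Pr\{V\ge v\}\ge D^{-88}$. Also $Pr\{r\le D^{-89}h\}\le D^{-89}$. With probability at least $D^{-89}$, therefore, both $V\ge v$ and $m\le2D^{89}$.

In that case the frame and its mirror each have at most $D^{145}$ rounded families. The third test then selects those of $z_P$ and $z_{P'}$ with probability at least $D^{-290}$, and when it does, $\log F(z)=V$. The overall success probability is at least $D^{-379}/3$. ∎

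Theorem 2 has a converse. Say that a random event *$K$-covers* a set if it contains each point of the set with probability at least $1/K$.

**Corollary 1.** Let $H$ be any subset of $\Omega_{[n]}$, let $p\in(0,1]$, and let $K\ge1$. Consider two statements.

1) $H$ is $K$-covered by $\{F\ge1/(Kp)\}$, for some random test $F$.

2) $H$ is $K$-covered by a random event that always has width at most $K$ and probability at most $Kp$.

The first implies the second. The second implies the first with $(2K\Lambda)^C$ in place of $K$.

**Proof:** The events in 1) have width 1, and have probability at most $Kp$ by Markov's inequality. Conversely, draw the event in 2) and apply Theorem 2 to it, with $\min(Kp,1)$ in place of $p$. ∎

## 4. Generic dependencies

Let $Z$ be a random element of $\Omega_{[n]}$, and let $k\ge1$.

**Definition.** $Z$ is *$k$-Hölder* relative to $X$ if $\mathrm E[F(Z)^{1/k}]\le1$ for every test $F$.

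Suppose each $Z_i$ has the law of $X_i$. Hölder's inequality shows that $Z$ is $k$-Hölder if its coordinates fall into $k$ internally independent classes, as in [Si-95]. The same holds if they have a fractional partition of total weight $k$ into independent subfamilies, as in [Ja-04]. Read-$k$ families are $k$-Hölder by Finner's inequality [Fi-92].

**Theorem 3.** Let $Pr\{X\in H\}\le p$.

1) If $Z$ is $k$-Hölder and $H$ has width at most $W$, then $Pr\{Z\in H\}\le(2W\Lambda)^Cp^{1/k}$. If $H$ has at most $M$ states, then $Pr\{Z\in H\}\le M^{2+2/k}p^{1/k}$.

2) If $Z$ has the marginals of $X$ and is $\lceil C\Lambda\rceil$-wise independent, and $H$ has width at most $W$, then $Pr\{Z\in H\}\le(2W\Lambda)^Cp$.

3) Let the $\Omega_i$ be linearly ordered, and let $H$ be increasing with at most $M$ states. If $Pr\{Z_i\ge y_i\text{ for all }i\}\le\prod_iPr\{X_i\ge y_i\}$ for all $y$, then $Pr\{Z\in H\}\le M^4p$.

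Part 2 requires a Chernoff bound under limited independence that does not depend on the ranges of the summands.

**Lemma 6.** Let $u\ge1$. If $Z$ has the marginals of $X$ and is $\lceil Cu\rceil$-wise independent, then $Pr\{F(Z)\ge e^u\}\le6e^{-u}$ for every test $F$.

**Proof:** See Appendix 1.3. ∎

**Proof of Theorem 3:** Take the random test $F$ independent of $Z$. Theorems 1 and 2 both give

$$\mathrm E_F[F(z)^\theta]\ge K_\theta^{-1}p^{-\theta}\qquad(z\in H,\ 0<\theta\le1), \tag{3}$$

with $K_\theta=M^{2+2\theta}$ and $K_\theta=(2W\Lambda)^C$ respectively. Put $\theta=1/k$ and average over $Z$. This yields $Pr\{Z\in H\}K_\theta^{-1}p^{-\theta}\le1$, which is 1).

For 2), put $u=L-\log(21W^2\Lambda^2)$. If $u<1$, the asserted bound exceeds 1. Otherwise, Theorem 2 and Lemma 6 give

$$(2W\Lambda)^{-C}Pr\{Z\in H\}\le Pr\{F(Z)\ge e^u\}\le126\,W^2\Lambda^2p .$$

For 3), the tests of Theorem 1 have nondecreasing factors. Each is therefore a nonnegative combination of indicators of upper orthants, so $\mathrm E[F(Z)]\le\mathrm E[F(X)]=1$. Apply (3) with $\theta=1$. ∎

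## 5.0 Heterogeneous variables

In this section all the $\Omega_i$ are equal, and the $X_i$ have a common law $\mu$. We use the following inequality.

**Theorem** (Carlen, Lieb and Loss [CLL-06]). For any nonnegative $n\times n$ matrix $(a_{ji})$,

$$\frac1{n!}\sum_{\sigma\in S_n}\prod_ja_{j,\sigma(j)}\le\prod_i\Big(\frac1n\sum_ja_{ji}^2\Big)^{1/2}.\qquad\square$$

**Theorem 4.** Let $H$ be invariant under permutations of the coordinates, with $Pr\{X\in H\}\le p$. Let $k\ge1$, and suppose that

$$\mathrm E\Big[\prod_if(Z_i)^{1/k}\Big]\le1\quad\text{for all }f>0\text{ with }\mathrm E[f(X_1)]=1. \tag{4}$$

If $H$ has width at most $W$, then $Pr\{Z\in H\}\le(2W\Lambda)^Cp^{1/k}$. If $H$ has at most $M$ states, then $Pr\{Z\in H\}\le M^6p^{1/k}$.

**Proof:** For a test $F=\prod f_j$, put $\bar f=\frac1n\sum_jf_j$ and $\bar F(z)=\prod_i\bar f(z_i)$. Let $z\in H$ and $\theta\le1/2$. Apply the permanent inequality to $a_{ji}=f_j(z_i)^\theta$. Since $u^{2\theta}$ is concave, the average of $F^\theta$ over all rearrangements of $z$ is at most $\bar F(z)^\theta$. Every rearrangement lies in $H$, so (3) gives

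$$\mathrm E_F[\bar F(z)^\theta]\ge K_{1/2}^{-1}\,p^{-\theta}.$$

For $1/2<\theta\le1$, Jensen's inequality gives

$$\mathrm E_F[\bar F(z)^\theta]\ge\mathrm E_F[\bar F(z)^{1/2}]^{2\theta}\ge K_{1/2}^{-2}\,p^{-\theta}.$$

Take $\theta=1/k$, average over $Z$, and use (4) with $f=\bar f$. This gives $Pr\{Z\in H\}\le K_{1/2}^2\,p^{1/k}$. ∎

Condition (4) holds in two useful situations.

First, let $Z$ be $k$-Hölder relative to independent copies of its own coordinates, and let $\mu$ be the average of its marginals. The left side of (4) is at most $\prod_i\mathrm E[f(Z_i)]^{1/k}$. This is at most 1 by the inequality of arithmetic and geometric means.

Second, select items from a finite population by independent Bernoulli trials with odds $o_a$, and condition on exactly $n$ being selected, as in [Si-95, Section 3]. Let $Z$ list the sample, and let $n\mu(a)$ be the probability that it contains $a$. With $e_n$ denoting the elementary symmetric polynomial,

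$$\mathrm E\Big[\prod_if(Z_i)\Big]=\frac{e_n\big((o_af(a))_a\big)}{e_n\big((o_a)_a\big)}.$$

The function $e_n^{1/n}$ is concave on the positive orthant [ML-57]. The $n$-th root of this ratio therefore lies below its tangent plane at $f=1$, which is $\sum_a\mu(a)f(a)$. So (4) holds with $k=1$.

## 5.1 What cannot be improved

*A power of $W$ is needed.* Let $Z_i$ be the $i$-th basis vector of $\Gamma=\mathbb Z_2^n$, and let $H$ say that the sum is $(1,\ldots,1)$. Then $Pr\{Z\in H\}=1$. Under the averaged law the probability is $n!/n^n=|\Gamma|^{-\log_2e+o(1)}$, and $\Lambda=O(n)$. So the exponent of $W$ or $M$ in Theorem 4 cannot be less than $\log_2e>1.44$.

*A power of $\Lambda$ is needed, even at width 1.* Let $b_i=(n+1)^i$ and $c_i=n2^i$. Let the $Z_i$ be independent, with $Z_i=b_i$ with probability $e^{-c_i}$ and $Z_i=-nb_n$ otherwise. Let $H$ say that the sum is at least $\sum b_i$. Then $q=Pr\{Z\in H\}=e^{-\sum c_i}$.

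A sample from the averaged law that lies in $H$ contains no negative value. Let $N_i$ count its occurrences of $b_i$. The vector $(N_i)$ has probability

$$\frac{n!}{n^n\prod_i N_i!}\,e^{-\sum c_iN_i}.$$

If the $N_i$ are not all 1, the largest $i$ with $N_i\ne1$ must have $N_i\ge2$, because $b_i>nb_{i-1}$. Then $\sum_j c_j(N_j-1)\ge c_i-\sum_{j<i}c_j=2n$. Hence $p=Pr\{X\in H\}$ satisfies

$$\frac{n!}{n^n}\le\frac pq\le\frac{n!}{n^n}+e^{-2n}.$$

Since $\Lambda=2^{n+o(n)}$, we have $q/p=\Lambda^{\log_2e-o(1)}$.

Theorem 4 was derived from Theorem 2 with only a polynomial loss. So the losses in Theorem 2 cannot all be made subpolynomial in $W$, or in $\Lambda$.

*One ordering of the coordinates is not enough.* For fair bits, the event $x_1=x_2,\ x_3=x_4,\ldots$ has at most three states on each initial segment, and has probability $2^{-n/2}$. It has probability 1 for a vector consisting of two internally independent classes.

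## 6. Applications

**6.1 Vector sums.** Let the $Z_i$ take values in $\{-\Delta,\ldots,\Delta\}^d$, and let $Z$ be $k$-Hölder relative to independent copies of its coordinates. Let the $X_i$ be independent with the averaged law. Theorem 4 and example c) give, for every $\mathcal E\subset\mathbb Z^d$,

$$Pr\Big\{\sum Z_i\in\mathcal E\Big\}\le(2n\Delta+1)^{6d}\,Pr\Big\{\sum X_i\in\mathcal E\Big\}^{1/k}.$$

If the probability on the right is zero, let $p\downarrow0$. No convexity or regularity of $\mathcal E$ is required. For fixed $d$ and polynomially bounded $\Delta$, the loss is polynomial in $n$. The corresponding factor in the method of types is $(n+1)^{(2\Delta+1)^d}$.

**6.2 Resampling.** Let $z_1,\ldots,z_n$ be fixed data. Consider any symmetric statistic computed by an automaton with $M$ states, and let $H$ be the event that it takes its observed value. Apply Theorem 4 with the constant vector $Z=z$. It follows that $n$ draws with replacement from the data reproduce the statistic *exactly* with probability at least $M^{-6}$. For example, given any $\gamma_1,\ldots,\gamma_n$ in a finite abelian group $\Gamma$, at least $n^n/|\Gamma|^6$ maps $\sigma:[n]\to[n]$ satisfy $\sum\gamma_{\sigma(i)}=\sum\gamma_i$.

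**6.3 Supports of distributions with limited independence.** There is an absolute constant $C'$ with the following property. Suppose an event of width at most $W$ supports a $\lceil C'\log 2W\rceil$-wise independent distribution with the marginals of $X$. Then its probability under $X$ is at least $(2W)^{-C'}$.

To see this, take $p=(2W)^{-c}$, with the constant $c$ so large that $(2W\Lambda)^Cp<1$. If the event had probability at most $p$, Theorem 3.2 would be contradicted. The event that $n$ uniform elements of $\mathbb Z_W$ sum to zero supports an $(n-1)$-wise independent distribution, so a power of $W$ is needed here too.

## 7. Conclusions

Every rare event of small width is fractionally covered by a few tail events for sums, whose Chernoff estimates are close to its true probability. That probability may therefore be computed in the independent model by any method, including Fourier analysis or generating functions. The result then transfers to the dependent and heterogeneous models of Sections 4 and 5.

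The exponent obtained in Theorem 2 is large, and we have not tried to optimize it or to construct the tests efficiently. For events with few states the exponents are small and explicit. The best exponent of $M$ in Theorem 4 lies between $\log_2e$ and 6, and its value remains open.

## Appendix 1. Three proofs

### 1.1. Proof of Lemma 4

Fix a frame and a block $l$. Write $R=R_l$, $s_i=s(l,i)$ and

$$Y_l(s)=\sum_{j\in Q_l}\log f_j^{R,s}(z_j).$$

We first bound $Y_l(s_{i+1})-Y_l(s_i)$. The pair $(s_{i+1},s_i)$ is determined by the cell of level $i+1$ containing $s$.

Put $\delta=2^{-i}$. We have $s_{i+1}\preceq s_i$ and $G_R(s_i)\le e^\delta G_R(s_{i+1})$. By Lemma 1.1, $\pi^{R,s_{i+1}}\le e^\delta\pi^{R,s_i}$ everywhere. Therefore

$$\tilde\pi=\frac{\pi^{R,s_i}-e^{-\delta}\pi^{R,s_{i+1}}}{1-e^{-\delta}}$$

is a density, and it is bounded by $2^{i+1}/p$. Let $b_j$ and $c_j$ be the marginals of $\pi^{R,s_i}$ and $\tilde\pi$. Put $\psi_j=\max(1-c_j/b_j,\,-1)\in[-1,1]$. Then

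$$\log\frac{f_j^{R,s_{i+1}}}{f_j^{R,s_i}}\le\frac{f_j^{R,s_{i+1}}}{b_j}-1=(e^\delta-1)\Big(1-\frac{c_j}{b_j}\Big)\le(e^\delta-1)\psi_j. \tag{5}$$

For numbers $b>0$ and $c\ge0$, and $\psi=\max(1-c/b,-1)$, we have

$$\psi^2+|\psi-(b-c)|\le C\big((\sqrt b-1)^2+(\sqrt c-1)^2\big).$$

Near $(1,1)$ this holds because $\psi=(b-c)/b$ and $\psi-(b-c)=(b-c)(1-b)/b$. Outside a fixed neighborhood of $(1,1)$, the sum of squares on the right is at least a constant times $1+b+c$, while the left side is at most $2+b+c$.

Since $b_j-c_j$ has mean zero, Lemma A now gives

$$\sum_{j\in Q_l}\Big(\mathrm E[\psi_j(X_j)^2]+\big|\mathrm E[\psi_j(X_j)]\big|\Big)\le \beta_i,\qquad \beta_i=C_1\Lambda(i+1),$$

for an absolute constant $C_1\ge2$. Define $\chi_j=(\psi_j-\mathrm E[\psi_j(X_j)])/\beta_i$ for $j\in Q_l$, and $\chi_j=0$ otherwise. This is a probe, attached to the cell of level $i+1$. By (5),

$$Y_l(s_{i+1})-Y_l(s_i)\le2^{1-i}\beta_i\,(1+|\chi(z)|). \tag{6}$$

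Likewise $\pi^{R,s}\le e^{2^{-i}}\pi^{R,s_i}$, so $Y_l(s)\le Y_l(s_i)+r2^{-i}$. Letting $i\to\infty$ shows that $Y_l(s)-Y_l(s_{i_0})$ is at most the sum of the right sides of (6) over $i\ge i_0$.

Define the random probe as follows. Choose a frame, a uniform block, a level $i\ge0$ with probability $1/((i+1)(i+2))$, and a uniform cell of level $i+1$. Conditioned on $i$, the mean of $\chi(z)^2$ is at most $(i+2)^2\kappa_r^2$.

There are at most $2^{i+1}D$ cells of level $i+1$, and a maximum is at most the square root of the sum of squares. Hence the maximum of $|\chi(z)|$ over those cells, averaged over the frame and the block, is at most $(2^{i+1}D)^{1/2}(i+2)\kappa_r$. Summing over the $m$ blocks gives

$$\mathrm E[Y-\hat Y]\le CmD^{3/2}(1+\kappa_r)\sum_{i\ge i_0}(i+2)^22^{-i/2}\le CmD^{3/2}\,2^{-0.4i_0}(1+\kappa_r).$$

Finally, $2^{-0.4i_0}\le D^{-4}m^{-0.2}$, and $CD^{-5/2}\le D^{-2}$. ∎

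### 1.2. Proof of Lemma 5

Let $\phi(u)=2(\sqrt u-1)$ for $u\le1$, and $\phi(u)=\log u$ for $u\ge1$. Then

$$\log u\le\phi(u)\le u-1,\qquad|\phi(u)|\le2|\sqrt u-1|,$$

and $|\phi|\le2\Lambda$ on $[p,1/p]$. For $j\in Q_l$, let $g_j^s$ be $\phi(f_j^{R_l,s})$ minus its mean under $X_j$. That mean is at most 0, so

$$\log f_j^{R_l,s}\le g_j^s,\qquad|g_j^s|\le4\Lambda,\qquad\sum_{j\in Q_l}\mathrm E[g_j^s(X_j)^2]\le4L. \tag{7}$$

The last inequality uses Lemma A.

Let $\Phi^s$ be the family equal to $g_j^{s(l,i_0)}$ for $j\in Q_l$, and to zero on $A$. Write $\Phi^s(z)$ for the sum of its values at the coordinates of $z$. By (7), $\hat Y\le\Phi^{z_P}(z)$.

Let $2^J$ be the least power of two that is at least $m2^{i_0}\Lambda$. Then $W2^J\le D^{11}m^{3/2}$. As $s$ climbs a chain, each $s(l,i_0)$ changes at most $2^{i_0}L$ times. Start from the zero family, switch on the blocks one at a time, and then make these changes one at a time. Pad by repeating the last family. This produces a list $\Phi_0=0,\Phi_1,\ldots,\Phi_{2^J}$ that contains $\Phi^s$ for every $s$ in the chain, and whose consecutive members differ on at most one block.

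The same count shows that a chain yields at most $2^J$ rounded families. This proves the first assertion.

Consider a dyadic interval $(a,a+2^b]\subset(0,2^J]$. The increment $\Phi_{a+2^b}-\Phi_a$ is supported on at most $2^b$ blocks. By (7), its functions are bounded by $8\Lambda$, and their variances sum to at most $16L2^b$. Hence

$$\chi=\frac{\Phi_{a+2^b}-\Phi_a}{8\Lambda2^{b/2}}$$

is a probe. Define the random probe by choosing a frame, a uniform chain, a uniform $b\in\{0,\ldots,J\}$, and a uniform dyadic interval of length $2^b$.

Each $\Phi_a(z)$ is a sum of at most $J+1$ distinct dyadic increments. By the Cauchy–Schwarz inequality, $(\hat Y_+)^2$ is at most $J+1$ times the sum of the squares of all dyadic increments at $z$, over all chains. There are $2^{J-b}$ intervals of length $2^b$ for each chain. Therefore

$$\mathrm E[(\hat Y_+)^2]\le64\Lambda^2(J+1)^2\,W2^J\nu_r^2 .$$

Since $(J+1)^2\le C2^{J/20}\le CD^{0.55}m^{0.075}$, the right side is at most $D^{14}m^{1.6}\nu_r^2$. ∎

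### 1.3. Proof of Lemma 6

We truncate an expansion in elementary symmetric polynomials $e_\ell$, following [GY-20]. We need the following inequality.

**Theorem** (Tao [Ta-23]). For $y\in\mathbb R^N$, let $s_\ell=e_\ell(y)/\binom N\ell$. If $1\le d<\ell\le N$, then

$$|s_\ell|^{1/\ell}\le C\sqrt{\ell/d}\,\max\big(|s_d|^{1/d},\,|s_{d+1}|^{1/(d+1)}\big).\qquad\square$$

Append zeros to $y$, let $N\to\infty$, and use $\ell/e\le(\ell!)^{1/\ell}\le\ell$. This gives an absolute constant $c\in(0,1/2]$ such that

$$|e_d|\le c^d\ \text{ and }\ |e_{d+1}|\le c^{d+1}\quad\text{imply}\quad|e_\ell|\le2^{-\ell}\ \text{ for all }\ell\ge d. \tag{8}$$

For the given test, let $\rho(\alpha)=-\sum_i\log\mathrm E[f_i(X_i)^\alpha]$. We may assume that $\rho(1/2)\le u$. If not, let $\alpha\in(0,1/2)$ be least with $\rho(\alpha)=u$, and replace each $f_i$ by $f_i^\alpha/\mathrm E[f_i(X_i)^\alpha]$. The new test is $e^uF^\alpha$, which is at least $e^u$ wherever $F\ge e^u$. Its value of $\rho(1/2)$ is $\rho(\alpha/2)-u/2\le u$.

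Write $\rho=\rho(1/2)\in[0,u]$, and put

$$y_i=\frac{\sqrt{f_i(Z_i)}}{\mathrm E\big[\sqrt{f_i(X_i)}\,\big]}-1 .$$

These variables have mean zero, and their variances $v_i$ satisfy $\prod_i(1+v_i)=e^{2\rho}$.

Let $\tau=e/c^2$ and $d=\lceil(2\tau+1)u\rceil$, and suppose that $Z$ is $(2d+2)$-wise independent. The polynomials $e_\ell(y)$ with $\ell\le d+1$ are then orthogonal, and

$$\mathrm E[e_\ell(y)^2]=e_\ell(v)\le\tau^{-\ell}\prod_i(1+\tau v_i)\le\tau^{-\ell}e^{2\rho\tau}.$$

By Markov's inequality, each of the two hypotheses in (8) fails with probability at most $e^{2u\tau-d}\le e^{-u}$. When both hold,

$$e^\rho\sqrt{F(Z)}=\prod_i(1+y_i)\le1+\sum_{\ell<d}e_\ell(y).$$

The right side has second moment at most $2+2\prod_i(1+v_i)\le4e^{2\rho}$. So it reaches $e^{\rho+u/2}$ with probability at most $4e^{-u}$. Adding the three probabilities proves the lemma. ∎
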